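# Consistent identification of regular mixed linear networks: an exact condition that admits directed links at unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed linear networks combine symmetric diffusive couplings with directed links. Their existing consistency theory requires a globally identifiable model set and relies on known link locations and a diagonality condition. We show that its identifiability conditions are not sufficient, and we replace them. We assume that all nodes are measured, the node orders are known, the links are stable, and the true network is regular, which excludes certain coincidences of poles and zeros. Under an explicit order of excitation, a penalised prediction error estimator on a compact parameter set is strongly consistent if a linear rank condition holds. If the condition fails, a continuum of networks of equal order generates the same data. As an application, consider generic connected networks with nodes of order at least two, and links from a linear class that contains no nonzero polynomial. One excitation signal and one known coefficient then determine all dynamics and both topologies, under any stable and stably invertible rational noise filter. The links may run in both directions, their locations need not be known, and no diagonality is imposed.

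**Keywords:** System identification; Dynamic networks; Diffusive couplings; Identifiability; Topology estimation; Order selection

## 1 Introduction

Whether a dynamic network can be recovered from data depends on what is known about its structure. For directed networks, this knowledge usually concerns the places where excitations and disturbances enter [4,5]. Generic local identifiability can be tested algebraically [6], and minimal-order, minimum-phase networks can be recovered from noise alone if every node has its own independent source [7]. For diffusively coupled networks, the symmetry of the couplings supplies much of the required structure [2,3].

Kivits and Van den Hof [1] study mixed networks, in which controllers or other directed links are added to a diffusively coupled network. Their main result [1, Theorem 1] gives consistency of a prediction error estimate for informative data and a globally identifiable model set that contains the true system. For identifiability, they ask for [1, Section 5.3]:

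1. a coprimeness property;
2. a diagonal, nonsingular selection of coefficient columns;
3. an excitation signal;
4. a linear parameter constraint;
5. known link locations;
6. at most one link per pair of nodes, which they relax for certain ungrounded nodes.

The required number of excited frequencies is tied to the number of parameters but is not specified.

This paper gives a consistency theorem that does not need global identifiability and is exact for regular networks.

- Global identifiability is replaced by a linear rank condition at the true system, which is also necessary (Theorem 1).
- Conditions (2), (5) and (6) are all removed for generic networks with node orders of at least two and a link class without nonzero polynomials. Both topologies are recovered exactly for large data lengths (Corollary 11).
- The order of excitation is explicit. With a polynomial noise model, regular networks need no excitation signal (Proposition 10).

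Several tools are classical. Reducing equivalence to a constant matrix and then applying a rank test comes from the theory of ARMAX systems [8,9]. Scalar non-cancellation conditions appear in [10, Theorem 4.1], order penalties in [11], local pole counts in [12], and reachability as a test of generic controllability in [13]. The use of symmetry to fix row scalings is due to [2]. The main new step is a pole-counting argument that makes the reduction work when both the links and the noise filter are rational and of unknown order.

Section 2 gives a counterexample to the conditions of [1]. Sections 3 and 4 define the models and the estimator. Identifiability is treated in Section 5 and consistency in Section 6. Sections 7 and 8 contain a discussion and conclusions, and the longer proofs are in the appendices.

We write $x=q^{-1}$ for the delay, and all filters are rational in $x$. The degree of a rational function is the degree of its numerator minus that of its denominator. Poles and zeros are the finite Smith–McMillan poles and zeros in $x$. Thus a matrix of full row rank has no zero at $\lambda$ exactly when it has a right inverse without a pole at $\lambda$. The multiplicity of $\lambda$ as a pole of $X$ is $p_\lambda(X)$, and $p(X)=\sum_\lambda p_\lambda(X)$. A filter is *stable* if it has no pole in $|x|\le1$, and *monic* if $X(0)=I$. Column $j$ of $X$ is $X_{\bullet j}$. *Almost all* means outside the zero set of a nonzero polynomial.

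## 2 A controlled two-node network

A mixed network with $L$ node signals $w$ and $K$ excitation signals $r$ is described by [1]
$$
Aw=Br+Gw+Fe,\qquad \Upsilon:=A-G. \tag{1}
$$
The symmetric polynomial matrix $A$ contains the diffusive couplings. The rational matrix $G$ has zero diagonal and contains the links. The matrix $B$ is polynomial, and $e$ is white noise with covariance $\Lambda$.

Take the configuration of [1, Fig. 3]. For $\tau\in[\frac12,\frac32]$, let $F=I$, $\Lambda=\operatorname{diag}(1,\tau^2)$ and
$$
A=\begin{bmatrix}4-x&-\tau\\-\tau&\tau(4-x)\end{bmatrix},\quad
G=\begin{bmatrix}0&2-\tau\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix}.
$$
The zeros of $A$ are $4\pm\sqrt\tau$ and those of $\Upsilon$ are $4\pm\sqrt2$, so both inverses are stable.

This model set meets all six conditions of [1]. Coprimeness follows from $\det[B\ \ A_{\bullet1}]=-\tau$. The coefficient of $x$ in $\Upsilon$ is diagonal and nonsingular. There is one excitation signal, with known gain, and one link, with known location. Nevertheless,
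$$
\Upsilon=\operatorname{diag}(1,\tau)\begin{bmatrix}4-x&-2\\-1&4-x\end{bmatrix},
$$
so neither $\Upsilon^{-1}B$ nor the noise spectrum depends on $\tau$. The identifiability proposition of [1, Section 5.3] therefore does not hold as stated. Its proof uses symmetry to equate the row scalings, but a link parallel to a coupling can absorb their difference. Proposition 9 accounts for this effect.

## 3 Network models

### 3.1 Mixed network model set

Prior knowledge is expressed through a linear space for each element of (1).

**Definition 1 (Model set).** Fix node orders $n_1,\dots,n_L\ge0$, an integer $n_b\ge0$, and the following real linear spaces:

1. $\mathcal A_{ij}=\mathcal A_{ji}$, of polynomials of degree at most $\min(n_i,n_j)$, where $\mathcal A_{jj}$ contains all polynomials of degree at most $n_j$.
2. $\mathcal B_{ik}$, of polynomials of degree at most $n_b$.
3. $\mathcal G_{ij}$, of stable rational functions of degree at most $n_j$, where $\mathcal G_{jj}=\{0\}$ and one of $\mathcal G_{ij},\mathcal G_{ji}$ contains the other.

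Let $\mathcal L$ be the space of triples $(A,B,G)$ with elements in these spaces and $A$ symmetric. Let $\Gamma$ be a linear map on $\mathcal L$. The set $\mathcal M$ consists of all $M=(A,B,F,G,\Lambda)$ with $(A,B,G)\in\mathcal L$ such that $\Gamma(A,B,G)=\gamma$, $\Upsilon^{-1}$ is stable, $F$ is monic, stable and stably invertible, and $\Lambda\succ0$. In the *polynomial noise case*, $F$ is also required to be polynomial.

We put $E:=F$ in the polynomial noise case and $E:=B$ otherwise. In [1], $A^{-1}$ is required to be stable as well. This open condition can be added without affecting any result below.

**Example 2 (Link spaces).** Known one-way locations, as in [1], correspond to $\mathcal G_{ij}=\{0\}$ wherever there is no link. Unknown locations correspond to $\mathcal G_{ij}=\mathcal R$ for all $i\ne j$, for instance with
$$
\mathcal R=\{g\text{ stable}:\deg g<0\}\quad\text{or}\quad
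\mathcal R=\{g\text{ stable}:\deg g\le0,\ g(0)=0\}. \tag{2}
$$
The first space contains the backward-difference discretisations of stable, strictly proper controllers. The second contains the stable delayed controllers $(b_1x+\dots+b_kx^k)/(1+d_1x+\dots+d_kx^k)$ with $d_k\ne0$. Neither space bounds the order of a link, and neither contains a nonzero polynomial.

### 3.2 Model order

It always holds that $p(G)\le\sum_jp(G_{\bullet j})$. We call $G$ *column-minimal* in case of equality, which holds for example if no two links share a pole.

**Definition 3 (Order).** Let $m(M)=p(G)+p(F)$. The order of $M$ is
$$
\nu(M)=p(F)+\min\Big\{p(G)+\tfrac12,\ \sum_jp(G_{\bullet j})\Big\}. \tag{3}
$$

Hence $\nu=m$ if $G$ is column-minimal, and $\nu=m+\frac12$ otherwise. The half unit serves to break ties.

## 4 Identification

The data are generated by $\mathcal S=(A^0,B^0,F^0,G^0,\Lambda^0)\in\mathcal M$, starting from rest. The signal $r$ is deterministic, bounded and quasi-stationary. The vectors $e(t)$ are independent, with zero mean, covariance $\Lambda^0$, and bounded moments of some order above four.

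The prediction error of [1] is
$$
\varepsilon=W_ww-W_rr,\qquad [W_w\ \ W_r]=\Upsilon(0)^{-1}F^{-1}[\Upsilon\ \ B]. \tag{4}
$$
A *parameterisation* maps a compact set $\Theta\subset\mathbb R^d$ to the filters $(A,B,F,G)$ of models in $\mathcal M$. We require the following.

- All numerators and denominators have bounded degrees and coefficients that are continuous in $\theta$. The denominators equal 1 at $x=0$.
- The filters (4) are uniformly stable: their impulse responses are dominated by a single summable sequence.

The set $\Theta$ may be a finite union of pieces with different orders.

Let $s(\theta)$ be the number of nonzero elements of $A$, $B$ and $G$. For a weight $Q\succ0$, define
$$
V_N(\theta)=\frac1N\sum_{t=1}^N\varepsilon^\top(t,\theta)Q\varepsilon(t,\theta),\qquad
\kappa(\theta)=\nu(\theta)+\frac{s(\theta)}{4L^2+2LK},
$$
$$
\hat\theta_N\in\arg\min_{\theta\in\Theta}\big\{V_N(\theta)+N^{-1/5}\kappa(\theta)\big\}. \tag{5}
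$$
The estimate of $\Lambda$ is the sample second moment of $\Upsilon(0,\hat\theta_N)\varepsilon(t,\hat\theta_N)$. We write $\bar V=\lim_N\mathbb E V_N$. Convergence of models means convergence of $\Lambda$ and of every impulse response coefficient of $A,B,F,G$.

## 5 Network identifiability

### 5.1 Introduction

A model is *equivalent* to $\mathcal S$ if it has the same transfer function $T=\Upsilon^{-1}B$ and the same noise spectrum. A spectrum determines its monic, stable and stably invertible factor and its innovation covariance [14]. Here these are $H=\Upsilon^{-1}F\Upsilon(0)$ and $\Upsilon(0)^{-1}\Lambda\Upsilon(0)^{-\top}$. With $U:=\Upsilon(\Upsilon^0)^{-1}$, equivalence therefore reads
$$
\Upsilon=U\Upsilon^0,\quad B=UB^0,\quad F=UF^0U(0)^{-1}, \tag{6}
$$
together with $\Lambda=U(0)\Lambda^0U(0)^\top$.

Global identifiability requires that no other model is equivalent to $\mathcal S$. This is unattainable for the link spaces (2) if $K=1$, $L\ge3$, $F$ is unrestricted, and $\Gamma$ involves only $A$ and $B$. Indeed, there is a nonzero row $g$ with elements in $\mathcal R$, $g_1=0$ and $gT^0=0$. Adding a small multiple of $g$ to the first row of $G^0$, and changing $F$ and $\Lambda$ accordingly, gives an equivalent model. A weaker property suffices for (5).

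**Definition 4 (Minimal-order identifiability).** $\mathcal S$ is *identifiable at minimal order* in $\mathcal M$ if no other $M\in\mathcal M$ with $\nu(M)\le\nu(\mathcal S)$ is equivalent to it.

### 5.2 Reduction to a constant transformation

**Definition 5 (Regular network).** $\mathcal S$ is *regular* if:

1. $\lim_{x\to\infty}\Upsilon^0\operatorname{diag}(x^{-n_j})$ is nonsingular.
2. $[\Upsilon^0\ \ E^0]$ has no zero.
3. $G^0$ and $F^0$ have no common pole, and $\Upsilon^0$ and $F^0$ have no common zero.
4. At least one of the following holds:
   - (a) $[F^0\ \ E^0]$ has no zero.
   - (b) $G^0$ is column-minimal and, at every zero of $F^0$, $G^0$ has no pole and no row of $(\Upsilon^0)^{-1}E^0$ vanishes.

Condition (1) says that the node orders are attained, and Condition (2) is a controllability condition. Conditions (3) and (4) keep the noise dynamics apart from the network dynamics, and they are automatic if $F^0=I$. Regularity is asked only of the true system, not of the other models in $\mathcal M$.

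**Proposition 6 (Constant transformation).** Let $\mathcal S$ be regular, let $M\in\mathcal M$, and put $U=\Upsilon(\Upsilon^0)^{-1}$. Suppose that $F=UF^0U(0)^{-1}$ and that $UE^0$ is polynomial. If $\nu(M)\le\nu(\mathcal S)$, then $U$ is constant.

*Proof.* See Appendix A. ∎

Regularity can be verified on a graph. Its vertices are the columns of $[\Upsilon^0\ \ E^0]$, where those of $\Upsilon^0$ are the nodes and those of $E^0$ are called inputs. There is an arc from $k$ to node $i\ne k$ if element $(i,k)$ is nonzero.

**Proposition 7 (Genericity).** Fix $B^0,F^0,G^0$ and the off-diagonal part of $A^0$. The conditions of Definition 5 hold for almost all $(a^0_{11},\dots,a^0_{LL})$ if:

1. No two links share a pole, and no pole of a link is a pole or zero of $F^0$.
2. Every node is reachable from an input. For each pole $\lambda$ of $G^0$ and each zero $\lambda$ of $F^0$, this remains true after deleting the arcs whose elements vanish at $\lambda$.

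*Proof.* See Appendix B. ∎

These conditions are mild. Suppose that the couplings form a connected graph, $E=B$ and $B^0\ne0$. Condition (2) then holds if no nonzero element of $B^0$, and no $a^0_{ij}-G^0_{ij}$ on a coupling, vanishes at these finitely many points. For any fixed $F^0$, both conditions thus hold for generic link denominators, couplings and input polynomials. For $E=F$, the requirement on $B^0$ is replaced by $F^0(\lambda)\ne0$ at these points.

### 5.3 Network identifiability in $\mathcal M$

Define the finite-dimensional linear space
$$
\mathcal K=\big\{(A,B,G)\in\mathcal L:\ [A-G\ \ B]=U[\Upsilon^0\ \ B^0]\text{ for some }U\in\mathbb R^{L\times L}\big\}. \tag{7}
$$

**Proposition 8 (Network identifiability).** A regular $\mathcal S$ is identifiable at minimal order if and only if $\Gamma$ is injective on $\mathcal K$. If $\Gamma$ is not injective on $\mathcal K$, then $\mathcal M$ contains a continuum of models of order $\nu(\mathcal S)$ that generate the same node signals for every $r$.

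*Proof.* Let $\Gamma$ be injective on $\mathcal K$, and let $M$ be equivalent to $\mathcal S$ with $\nu(M)\le\nu(\mathcal S)$. By (6) and Proposition 6, $U$ is constant. The triples of $M$ and $\mathcal S$ then lie in $\mathcal K$ and have the same image under $\Gamma$, so they coincide. Hence $U=I$ and $M=\mathcal S$.

Conversely, take a nonzero triple in $\mathcal K\cap\ker\Gamma$, with matrix $Z$ in (7). Add $\tau$ times this triple to $(A^0,B^0,G^0)$, and put $U=I+\tau Z$, $F=UF^0U^{-1}$ and $\Lambda=U\Lambda^0U^\top$. For small $\tau$, these are distinct models in $\mathcal M$. Each reproduces $w$ when driven by the noise $Ue$. Their order is $\nu(\mathcal S)$, because constant nonsingular factors preserve the pole counts of $F$, of $\Upsilon$, and of each column of $\Upsilon$. ∎

So $\dim\mathcal K$ is the least number of scalar constraints that can identify a regular network. To express it in graph terms, put $\mathcal G^+_{ij}=\mathcal G_{ij}+\mathcal G_{ji}$ and call a coupling *anchored* if $a^0_{ij}\notin\mathcal G^+_{ij}$. Define:

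- $c$, the number of components of the graph of anchored couplings on the $L$ nodes;
- $\sigma=\sum_{i<j}\dim(\mathcal A_{ij}\cap\mathcal G_{ij}\cap\mathcal G_{ji})$;
- $h_{ij}=\min_{k\in\{i,j\}}\dim\big(\mathcal A_{kk}/(\mathcal A_{kk}\cap\mathcal G^+_{ij})\big)$, for $i\ne j$.

**Proposition 9 (Number of constraints).** It always holds that $\dim\mathcal K\ge c+\sigma$. Moreover:

1. Equality holds if $L$ fixed coefficient columns, taken from $B$ and the polynomial part of $\Upsilon$, form a matrix that is diagonal throughout $\mathcal L$ and nonsingular for $\mathcal S$.
2. Equality holds for almost all $(a^0_{11},\dots,a^0_{LL})$ if all $h_{ij}\ge2$ and the anchored couplings with $h_{ij}\ge3$ already form $c$ components.

*Proof.* See Appendix C. ∎

In both cases, one scalar constraint with $\gamma\ne0$ suffices exactly when the anchored graph is connected and $\sigma=0$. Case (1) corresponds to the diagonality condition of [1] and shows that anchored connectivity must be added to it. In Section 2, $c=2$.

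Case (2) needs no diagonality. It covers, for example, second-order nodes with one-way links of degree at most zero at known locations, provided that the couplings without a parallel link form a connected graph.

## 6 Consistency of $M(\hat\theta_N)$

The signal $r$ is *persistently exciting of order $k$* if the limiting second-moment matrix of $(r(t),\dots,r(t-k+1))$ is positive definite [10]. Put
$$
k^0=\begin{cases}n_b+1&\text{in the polynomial noise case},\\ p(G^0)+p(F^0)+n_b+1&\text{otherwise}.\end{cases} \tag{8}
$$

**Proposition 10 (Data informativity).** Let $\mathcal S$ be regular and let $r$ be persistently exciting of order $k^0$. If $M\in\mathcal M$ satisfies $\bar V(M)\le\bar V(\mathcal S)$ and $\nu(M)\le\nu(\mathcal S)$, then (6) holds with a constant $U$.

*Proof.* See Appendix D. ∎

The coefficients of $A$, however many there are, do not contribute to (8). The polynomial noise case includes $K=0$, where the excitation condition is void.

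**Theorem 1 (Consistency).** In the setting of Section 4, let $\mathcal S\in\mathcal M$ be regular and let $r$ be persistently exciting of order $k^0$.

1. Suppose that $\Gamma$ is injective on $\mathcal K$. For every parameterisation that contains $\mathcal S$, the estimate (5) satisfies $M(\hat\theta_N)\to\mathcal S$ with probability 1. Also with probability 1, its order and the zero structures of its $A$, $B$ and $G$ equal those of $\mathcal S$ for all large $N$.
2. Suppose that $\Gamma$ is not injective on $\mathcal K$. Then $\mathcal S$ belongs to a continuum of models in $\mathcal M$ of equal order, and any estimator is consistent for at most one of them.

*Proof.* See Appendix E. ∎

The statistical part of the proof uses only that $\mathcal S$ is the sole minimiser of $\bar V$ among the parameterised models of order at most $\nu(\mathcal S)$. The hypotheses of [1, Theorem 1] serve to make it the sole minimiser among all parameterised models, so (5) is consistent in that situation too. If no parameterised model has order above $\nu(\mathcal S)$, convergence also holds without the penalty.

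**Corollary 11 (Unknown topology).** Let all $n_j\ge2$, and let $\mathcal A_{ij}$ and $\mathcal B_{ik}$ be restricted only by their degree bounds. Let $\mathcal G_{ij}=\mathcal R$ for all $i\ne j$, where $\mathcal R$ contains no nonzero polynomial. Assume that:

1. The couplings form a connected graph, and the two conditions of Proposition 7 hold.
2. One nonzero coefficient of $A^0$ or $B^0$ is known.
3. The signal $r$ is persistently exciting of order $k^0$.

Then the conclusions of Theorem 1(1) hold for almost all $(a^0_{11},\dots,a^0_{LL})$ that make the network stable.

*Proof.* Every nonzero coupling is anchored, so $c=1$. Also, $\sigma=0$ and all $h_{ij}\ge3$. By Propositions 7 and 9, for almost all diagonals $\mathcal S$ is regular and $\mathcal K$ is spanned by $(A^0,B^0,G^0)$. The known coefficient makes $\Gamma$ injective on $\mathcal K$. ∎

The corollary allows a single excitation signal at an unknown node, and none in the polynomial noise case. It also allows links in both directions between every pair of nodes.

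## 7 Discussion

Links with a polynomial part can also be located, provided that they have a pole. Suppose that all candidate models have a diagonal limit $\lim_{x\to\infty}\Upsilon\operatorname{diag}(x^{-n_j})$, at most one link per pair, and a pole in every link. Proposition 10 makes $U$ constant, and hence diagonal. Any minimiser of $\bar V$ of order at most $\nu(\mathcal S)$ then has its poles in the same elements as $\mathcal S$. The rank condition can therefore be evaluated as if the locations were known. For polynomial links this is impossible in general, since $(a_{ij},G_{ij},G_{ji})=(a,g,0)$ and $(a-g,0,-g)$ give the same $\Upsilon$.

If the couplings form several components, [1, Section 8] asks for an excitation signal in each of them. Proposition 7 allows paths through links, so generically one signal that reaches all nodes is enough. When $\dim\mathcal K=c$, one known nonzero diagonal coefficient in each anchored component fixes the remaining scalings.

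The order (8) cannot be lowered in general. For distinct $\alpha,\beta\in(0,1)$, consider the regular one-node systems
$$
(1-\alpha x)w=r+\frac{e}{1-\beta x},\qquad
(1-\beta x)w=\frac{1-\beta}{1-\alpha}\,r+\frac{e}{1-\alpha x}.
$$
They have equal order and $k^0=2$. A constant $r\ne0$ is persistently exciting of order 1 and gives both the same value of $\bar V$.

Theorem 1 makes no claim for irregular systems or unknown node orders. Regularity is an additional assumption relative to [1], and it is not claimed to be necessary. The criterion (5) is nonconvex, and no counterpart of the multi-step algorithm of [1] is given here.

## 8 Conclusions

For regular mixed networks with sufficient excitation, one linear rank condition decides whether consistent identification at minimal order is possible. In the two cases of Proposition 9, the number of constraints it requires follows from the graph of anchored couplings and the link spaces. For the generic networks of Corollary 11, one known coefficient suffices, without prior link locations or diagonality. An efficient algorithm for unknown link locations remains open.

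## A Proof of Proposition 6

Let $\mathcal O$ be the ring of rational functions without a pole at $\lambda$. For an $L\times k$ matrix $X$, the local Smith–McMillan form gives
$$
p_\lambda(X)=\dim_{\mathbb C}\,(X\mathcal O^k+\mathcal O^L)/\mathcal O^L. \tag{A.1}
$$
We use three standard properties [12].

- Both $p_\lambda(XY)$ and $p_\lambda([X\ \ Y])$ are at most $p_\lambda(X)+p_\lambda(Y)$.
- Adding or appending a matrix over $\mathcal O$ does not change $p_\lambda$.
- For nonsingular $X$, $d_\lambda(X):=p_\lambda(X)-p_\lambda(X^{-1})=-\operatorname{ord}_\lambda\det X$.

**Lemma 12 (Pole counts).** Let $X$ have full row rank and no zero at $\lambda$, and let $U$ be nonsingular. Then
$$
p_\lambda(UX)\ge p_\lambda(U),\qquad p_\lambda(UX)\ge p_\lambda(X)+d_\lambda(U).
$$

*Proof.* If $X^R$ is a right inverse over $\mathcal O$, then $U=(UX)X^R$, which gives the first bound. Next, write $X=P_1[D\ \ 0]P_2$, with $P_1,P_2$ invertible over $\mathcal O$ and $D=\operatorname{diag}((x-\lambda)^{-k_i})$, $k_i\ge0$. Then
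$$
p_\lambda(UX)=p_\lambda(UP_1D)\ge d_\lambda(UP_1D)=d_\lambda(U)+\sum_ik_i,
$$
and $\sum_ik_i=p_\lambda(X)$. ∎

*Proof of Proposition 6.* The condition numbers refer to Definition 5. By the degree bounds and Condition (1), $U$ is bounded as $x\to\infty$. Hence
$$
\sum_\lambda d_\lambda(U)=-\deg\det U\ge0. \tag{A.2}
$$
Put $X=[\Upsilon^0\ \ E^0]$ and $Y=[F^0\ \ E^0]$. The matrices $A$, $A^0$, $E^0$ and $UE^0$ are polynomial. Therefore $m(M)-m(\mathcal S)=\sum_\lambda\Delta_\lambda$, where
$$
\Delta_\lambda=p_\lambda(UX)-p_\lambda(X)+p_\lambda(UY)-p_\lambda(Y).
$$
Let $\mathcal Z$ be the set of zeros of $Y$. Each of them is a zero of $F^0$.

If $\lambda\notin\mathcal Z$, neither $X$ nor $Y$ has a zero at $\lambda$. By Condition (3), one of them has no pole there. Apply the first bound of Lemma 12 to that matrix and the second bound to the other. This gives $\Delta_\lambda\ge p_\lambda(U)+d_\lambda(U)$.

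If $\lambda\in\mathcal Z$, Condition (4b) must hold, so $p_\lambda(X)=0$. Lemma 12 gives $p_\lambda(UX)\ge p_\lambda(U)$. Since also $p_\lambda(Y)\le p_\lambda(U^{-1})+p_\lambda(UY)$, we obtain $\Delta_\lambda\ge d_\lambda(U)$.

Summing over $\lambda$ and using (A.2) yields
$$
m(M)\ge m(\mathcal S)+\sum_{\lambda\notin\mathcal Z}p_\lambda(U).
$$
The hypothesis $\nu(M)\le\nu(\mathcal S)$ implies $m(M)\le m(\mathcal S)$. So $m(M)=m(\mathcal S)$, and $U$ has no pole outside $\mathcal Z$.

Suppose that $U$ has a pole $\lambda\in\mathcal Z$. By Conditions (3) and (4b), $\Upsilon^0$ is invertible over $\mathcal O$. Hence some column $\Upsilon_{\bullet j}$ has a pole at $\lambda$. By Condition (4b), $(\Upsilon^0)^{-1}E^0$ has a column $v\in\mathcal O^L$ with $v_j(\lambda)\ne0$. The vector $\Upsilon v$ is a column of $UE^0$ and is thus polynomial. Consequently,
$$
\Upsilon_{\bullet j}\in\sum_{k\ne j}\mathcal O\,\Upsilon_{\bullet k}+\mathcal O^L.
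$$
By (A.1),
$$
p_\lambda(G)\le\sum_{k\ne j}p_\lambda(G_{\bullet k})<\sum_kp_\lambda(G_{\bullet k}).
$$
So $G$ is not column-minimal, whereas $G^0$ is. This gives $\nu(M)=\nu(\mathcal S)+\frac12$, a contradiction.

Thus $U$ has no finite pole and is bounded at infinity, so it is constant. ∎

## B Proof of Proposition 7

Put $X=[\Upsilon^0\ \ E^0]$. For fixed $\lambda$, regard the values $t_k=a^0_{kk}(\lambda)$ as variables. A nonzero polynomial in these variables is nonzero for almost all diagonals.

**Lemma 13 (Path minors).** Let $k_0\to\dots\to k_\ell$ be a shortest path from a given set of vertices to node $k_\ell$, along arcs that do not vanish at $\lambda$. Let $J$ be a set of nodes off this path. Consider the minor of $X(\lambda)$ with rows $\{k_1,\dots,k_\ell\}\cup J$ and columns $\{k_0,\dots,k_{\ell-1}\}\cup J$. If its elements are finite, it is a nonzero polynomial in $t$.

*Proof.* Up to sign, the coefficient of $\prod_{k\in J}t_k$ is the minor with rows $k_1,\dots,k_\ell$ and columns $k_0,\dots,k_{\ell-1}$. This submatrix is triangular, because the path has no shortcut. Its diagonal consists of the nonzero elements along the path. ∎

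*Proof of Proposition 7.* We verify the conditions of Definition 5.

*Condition (1).* The determinant of the limit contains the product of the leading coefficients of the $a^0_{jj}$ as a monomial. It is therefore a nonzero polynomial.

*Conditions (3) and (4b).* The statements about poles, and column-minimality, follow from the first hypothesis. Let $\lambda$ be one of the finitely many zeros of $F^0$. Then $\det\Upsilon^0(\lambda)$ contains the monomial $\prod_kt_k$, so it is almost always nonzero. For a node $j$, take a shortest path from the inputs to $j$, and let $J$ contain all nodes off it. By Cramer's rule, the minor of Lemma 13 equals $\pm\det\Upsilon^0(\lambda)$ times an element in row $j$ of $(\Upsilon^0)^{-1}E^0$ at $\lambda$. That row is therefore almost always nonzero.

*Condition (2) at a pole $\lambda$ of $G^0_{ij}$.* Only element $(i,j)$ of $X$ has this pole, say of order $\mu$. Let $D$ be the diagonal matrix that multiplies row $i$ by $(x-\lambda)^\mu$. Row $i$ of $(DX)(\lambda)$ is then nonzero in column $j$ only.

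Take a shortest path to $j$ from the set consisting of the inputs and node $i$. This path does not enter $i$. Let $J$ contain all nodes off the path except $i$. Lemma 13 gives an almost always nonzero minor of size $L-1$ that avoids row $i$ and column $j$. Hence $DX$ has a right inverse $R$ without a pole at $\lambda$, and $RD$ is such a right inverse of $X$.

*Condition (2) elsewhere.* Any other zero $\lambda$ gives a complex vector $\psi\ne0$ with $\psi^\top X(\lambda)=0$. Fix its support $I$. By reachability, some column $k\notin I$ of $X$ has a nonzero element in the rows $I$. The equation
$$
\sum_{i\in I}\psi_iX_{ik}(\lambda)=0
$$
is nontrivial and does not involve the diagonal of $A^0$. It confines $(\lambda,\psi)$, with $\psi$ taken up to scale, to a variety of dimension at most $|I|-1$.

For each such pair, the columns $k\in I$ prescribe the values $a^0_{kk}(\lambda)$. These are $|I|$ independent affine conditions on the diagonal. By the fibre dimension theorem, the diagonals that admit such a pair lie in an algebraic set of codimension at least one. There are finitely many supports $I$, which completes the proof. ∎

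## C Proof of Proposition 9

A triple in $\mathcal K$ determines $U$, because $\Upsilon^0$ is nonsingular. The triples with $U=0$ have $A=G$ and $B=0$, and they form a space of dimension $\sigma$. Every $U$ that occurs satisfies
$$
(U\Upsilon^0)_{ij}-(U\Upsilon^0)_{ji}\in\mathcal G^+_{ij},\qquad i<j. \tag{C.1}
$$

For $U=\operatorname{diag}(u)$, (C.1) reads $(u_i-u_j)a^0_{ij}\in\mathcal G^+_{ij}$. This says that $u$ is constant on each anchored component. Conversely, every such $u$ occurs. For each pair, label the nodes so that $\mathcal G_{ji}\subseteq\mathcal G_{ij}$, and take
$$
a_{ij}=u_ja^0_{ij},\qquad G_{ji}=u_jG^0_{ji},\qquad G_{ij}=u_iG^0_{ij}+(u_j-u_i)a^0_{ij},
$$
together with $a_{ii}=u_ia^0_{ii}$ and $B=UB^0$. The triples with diagonal $U$ thus form a space of dimension $c+\sigma$.

*Case (1).* The selected columns satisfy $D=UD^0$, with $D$ and $D^0$ diagonal and $D^0$ nonsingular. So $U$ is diagonal.

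*Case (2).* Condition (C.1) is a finite linear system for $U$, whose coefficients are affine in the diagonal of $A^0$. It suffices to find one diagonal for which its solution space has dimension at most $c$. Some minor of size $L^2-c$ is then a nonzero polynomial.

Choose $f_j\in\mathcal A_{jj}$ for $j=1,\dots,L$ in turn. For $i<j$ with $h_{ij}\ge3$, require
$$
f_i\notin\mathcal G^+_{ij}+\mathbb Ra^0_{ij},\qquad
f_j\notin\mathcal G^+_{ij}+\mathbb Ra^0_{ij}+\mathbb Rf_i.
$$
For $h_{ij}=2$, require the same without the term $\mathbb Ra^0_{ij}$. Each step excludes only finitely many proper subspaces, so this choice is possible.

Take $a^0_{jj}=f_j/\epsilon$, and let $P$ be the off-diagonal part of $\Upsilon^0$. Write $U=\operatorname{diag}(u)+\epsilon Z$, where $Z$ has zero diagonal. Then (C.1) becomes
$$
(u_i-u_j)a^0_{ij}+Z_{ij}f_j-Z_{ji}f_i+\epsilon\big[(ZP)_{ij}-(ZP)_{ji}\big]\in\mathcal G^+_{ij}.
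$$
Consider this system at $\epsilon=0$. A pair with $h_{ij}\ge3$ gives $Z_{ij}=Z_{ji}=0$, and also $u_i=u_j$ if it is anchored. By hypothesis, $u$ is then constant on all $c$ components. The first term thus lies in $\mathcal G^+_{ij}$ for every pair, and the remaining pairs give $Z=0$.

The solution space at $\epsilon=0$ therefore has dimension $c$. By lower semicontinuity of the rank, it has dimension at most $c$ for small $\epsilon\ne0$. ∎

## D Proof of Proposition 10

Let $\bar e=\Upsilon^0(0)^{-1}e$, so that $w=T^0r+H^0\bar e$. Then
$$
\varepsilon=(W_wT^0-W_r)r+(W_wH^0-I)\bar e+\bar e.
$$
The first term is deterministic, and the second depends only on past values of $\bar e$. So $\bar V(M)-\bar V(\mathcal S)$ is the sum of their $Q$-weighted powers, and both powers must vanish.

Since $\Lambda^0\succ0$, the second term gives $W_wH^0=I$, that is, $F=UF^0U(0)^{-1}$. Filtering the first term by the stable matrix $F\Upsilon(0)$ shows that $(UB^0-B)r$ has zero power.

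We next bound $p(U)$. In the polynomial noise case, $UF^0=FU(0)$ is polynomial, so $p(U)=0$ by Proposition 6. Otherwise, we use that $[\Upsilon^0\ \ F^0]$ has no zero, by Condition (3) of Definition 5. Lemma 12 then gives
$$
p(U)\le p\big([\Upsilon\ \ FU(0)]\big)\le m(M)\le m(\mathcal S).
$$
In both cases, $p(U)+n_b<k^0$.

Let $\delta$ be the least common denominator of the elements of $U$, so that $\deg\delta\le p(U)$. Since $U$ is bounded at infinity, $\delta(UB^0-B)$ is a polynomial matrix of degree below $k^0$. Applied to $r$, it gives a signal of zero power. Persistence of excitation forces this matrix to vanish, so $B=UB^0$. Now (6) holds, and $U$ is constant by Proposition 6. ∎

## E Proof of Theorem 1

Part (2) follows from Proposition 8, because the models constructed there generate identical data. For Part (1), let $\theta^0$ represent $\mathcal S$.

*Semicontinuity.* Let $X$ be $F$, $G$, or a column of $G$. Its impulse response coefficients $X_k(\theta)$ are continuous in $\theta$. Because the degrees are bounded, there is a fixed $\ell$ such that $p(X)$ is the rank of the block Hankel matrix $[X_{\ell+i+j}]_{i,j=1}^{\ell}$. Hence $p(X)$ and $\nu$ are lower semicontinuous, as is $s$. So $\kappa$ is lower semicontinuous and takes finitely many values, and the minimum in (5) is attained.

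The term in $\kappa$ that contains $s$ is less than $\frac12$, while $\nu$ is a multiple of $\frac12$. Therefore
$$
\kappa(\theta)\le\kappa(\theta^0)\ \Longrightarrow\ \nu(\theta)\le\nu(\theta^0). \tag{E.1}
$$

*The order is not overestimated.* Put $\eta(t,\theta)=\varepsilon(t,\theta)-\bar e(t)$, and let $\zeta(t)$ stack $w(t-1)$ and $r(t)$. Since $W_w(0)=I$ for every model,
$$
\eta(t,\theta)=\sum_{k\ge0}D_k(\theta)\zeta(t-k),\qquad \|D_k(\theta)\|\le g_k,\qquad \sum_kg_k<\infty.
$$
Expand $V_N(\theta)$ and drop the nonnegative term that is quadratic in $\eta$. For all $\theta$ and some constant $C$, this gives
$$
V_N(\theta^0)-V_N(\theta)\le R_N:=C\sum_kg_k\Big\|\frac1N\sum_{t=1}^N\zeta(t-k)\bar e^\top(t)\Big\|.
$$
The elements of $\zeta(t-k)\bar e^\top(t)$ are martingale differences. Their fourth moments are bounded uniformly in $t$ and $k$, because the two factors are independent and $\mathcal S$ is stable.

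For martingale differences $\xi_t$, Burkholder's inequality [15, Theorem 2.10] gives
$$
\mathbb E\Big|\sum_{t\le N}\xi_t\Big|^4\le C'\,\mathbb E\Big(\sum_{t\le N}\xi_t^2\Big)^2\le C'N^2\sup_t\mathbb E\xi_t^4.
$$
Minkowski's inequality then yields $\mathbb ER_N^4=O(N^{-2})$. Thus $\sum_N\mathbb E(N^{1/5}R_N)^4<\infty$, and $N^{1/5}R_N\to0$ with probability 1. By (5), $\kappa(\hat\theta_N)-\kappa(\theta^0)\le N^{1/5}R_N$. As $\kappa$ takes finitely many values, with probability 1
$$
\kappa(\hat\theta_N)\le\kappa(\theta^0)\quad\text{for all large }N. \tag{E.2}
$$

*Convergence.* We use the uniform law of large numbers [10, Theorem 2B.1 and Lemma 8.2]. It applies to uniformly stable filters driven by a bounded quasi-stationary signal and by independent zero-mean noise with bounded fourth moments. It states that, with probability 1, $N^{-1}\sum_t\varepsilon\varepsilon^\top$ converges uniformly in $\theta$ to the limit of its mean. This limit is continuous in $\theta$, being a uniform limit of continuous functions.

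Fix a realisation for which this convergence and (E.2) hold, and let $\theta^*$ be a limit point of $\hat\theta_N$. The penalty tends to zero uniformly, so $\bar V(\theta^*)\le\bar V(\theta^0)$. Semicontinuity, (E.2) and (E.1) give $\nu(\theta^*)\le\nu(\theta^0)$.

By Proposition 10, the triple at $\theta^*$ lies in $\mathcal K$. Injectivity of $\Gamma$ makes it equal to $(A^0,B^0,G^0)$, so $U=I$ and $F=F^0$. This holds at every limit point, and compactness gives convergence of $A,B,F,G$. Uniform convergence of the sample second moments gives convergence of the estimate of $\Lambda$.

*Exact structure.* Suppose that the order or a zero structure is wrong for infinitely many $N$. Take a convergent subsequence of these estimates along which the order and the zero structures are constant. Its limit represents $\mathcal S$. By semicontinuity, the order along the subsequence is at least $\nu(\mathcal S)$, and every nonzero element of $A^0,B^0,G^0$ is nonzero along it. Any discrepancy therefore gives $\kappa(\hat\theta_N)>\kappa(\theta^0)$, which contradicts (E.2). ∎

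## References

[1] E.M.M. Kivits and P.M.J. Van den Hof. Modelling and identification of diffusively coupled linear networks with additional directed links. arXiv:2604.14960, 2026.

[2] E.M.M. Kivits and P.M.J. Van den Hof. Identification of diffusively coupled linear networks through structured polynomial models. *IEEE Transactions on Automatic Control*, 68(6):3513–3528, 2023.

[3] E.M.M. Kivits and P.M.J. Van den Hof. Identifiability of diffusively coupled linear networks with partial instrumentation. *IFAC-PapersOnLine*, 56(2):2395–2400, 2023.

[4] J. Gonçalves and S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Transactions on Automatic Control*, 53(7):1670–1674, 2008.

[5] H.H.M. Weerts, P.M.J. Van den Hof, and A.G. Dankers. Identifiability of linear dynamic networks. *Automatica*, 89:247–258, 2018.

[6] A. Hansson, J.V. Galvão da Mata, and M.S. Andersen. Informativity and identifiability for identification of networks of dynamical systems. arXiv:2602.20107, 2026.

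[7] D. Hayden, Y. Yuan, and J. Gonçalves. Network identifiability from intrinsic noise. arXiv:1310.0375.

[8] E.J. Hannan. The identification problem for multiple equation systems with moving average errors. *Econometrica*, 39(5):751–765, 1971.

[9] M. Deistler and J. Schrader. Linear models with autocorrelated errors: structural identifiability in the absence of minimality assumptions. *Econometrica*, 47(2):495–504, 1979.

[10] L. Ljung. *System Identification: Theory for the User*. Prentice-Hall, second edition, 1999.

[11] E.J. Hannan. The estimation of the order of an ARMA process. *Annals of Statistics*, 8(5):1071–1081, 1980.

[12] H. Bart, I. Gohberg, and M.A. Kaashoek. *Minimal Factorization of Matrix and Operator Functions*. Birkhäuser, 1979.

[13] C.-T. Lin. Structural controllability. *IEEE Transactions on Automatic Control*, 19(3):201–208, 1974.

[14] D. Youla. On the factorization of rational matrices. *IRE Transactions on Information Theory*, 7(3):172–189, 1961.

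[15] P. Hall and C.C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
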